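\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\rms}{\mathcal{M}_k(\mathbb{R})}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Worst-Case Error of Matrix Chebyshev Expansions\\ under Frobenius Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the Chebyshev expansion of a function $f$ converges to $f(A)$, in the spectral norm, uniformly over real matrices $A$ of all sizes with real spectrum and Frobenius norm at most one. On this class the supremum of $\norm{T_n(A)}$ is $n^{-1/3}\exp(3(n/4)^{2/3})$ up to absolute constants, and restricting to diagonalizable matrices does not change it. For every continuous $f$ we express the worst error over the diagonalizable matrices of the class, and over all truncations of degree at least $N$, in terms of the Chebyshev coefficients, again up to absolute constants. No finite number of derivatives keeps this error finite. For example, the expansion of $e^{-\beta/x^2}$, $\beta>0$, converges uniformly on the class if and only if $\beta\ge2$. One ingredient is that, for real matrices with real spectrum, the exponent in the Carleman-type resolvent bound in terms of $|\im z|$ can be halved.
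\end{abstract}

\section{Introduction}

Let $\rms$ be the set of real $k\times k$ matrices whose eigenvalues are all real. If the spectrum of $A\in\rms$ lies in $[-1,1]$, one can approximate $f(A)$ by substituting $A$ into a truncated Chebyshev expansion of $f$. Sharon and Shkolnisky \cite{SS} analyzed this method for functions with finitely many derivatives and obtained algebraic rates that depend on the largest Jordan block of $A$. To bring the spectrum into $[-1,1]$, they suggest dividing $A$ by a norm such as the Frobenius norm \cite[Section 4.1]{SS}. They also seek bounds that do not depend on $k$, and state one under an assumption of finitely many additional derivatives \cite[Theorem 3.9]{SS}. Its constant, however, is an integral involving all the matrices $T_n(A)$. This leaves a question: once $A$ has been scaled by its Frobenius norm, for which $f$ is there an error bound that needs no further information about $A$?

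Several bounds for functions of non-normal matrices are free of the dimension. The bound of Crouzeix and Palencia \cite{CP} uses the numerical range. Even after scaling, this set can contain a disc of radius $1/2$, so the resulting bound on $\norm{T_n(A)}$ is exponential in $n$. Carleman's resolvent inequality \cite{Ca} is better suited to the Frobenius norm, as are its descendants due to Sakhnovich, Gil', Nikolski and Bandtlow \cite{Ba,Gi,Ni}. Resolvent bounds of this kind are known to give a functional calculus on Gevrey classes \cite{Dy}. Gil' \cite[Chapter 2]{Gi} also bounds matrix functions directly, and for a nilpotent $A$ with $\norm{A}_F\le1$ his estimate gives
\begin{equation}\label{eqn:gil}
\norm{T_n(A)}\le\sum_{m\ge0}\frac{|T_n^{(m)}(0)|}{(m!)^{3/2}}\le\exp\Big(\big(\tfrac32+o(1)\big)n^{2/3}\Big).
\end{equation}
The optimality of Carleman's inequality was studied by Dechevski and Persson \cite{DP}. Recently, Maqbool and Raza \cite{MR} showed that its exponent is attained, on a logarithmic scale, by the Toeplitz matrices of Szehr and Zarouf \cite{SZ}. These results suggest the power $n^{2/3}$. They do not identify the admissible functions, and the constant $3/2$ in \eqref{eqn:gil} turns out to be too large for real matrices.

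\subsection*{Our contribution}

We answer the question above for the spectral norm of the error. Put
\begin{equation}\label{eqn:W}
W_n=n^{-1/3}\exp\big(\tau_*n^{2/3}\big),\qquad \tau_*=3\cdot4^{-2/3}=1.1905\ldots
\end{equation}
We construct real nilpotent matrices of size $O(n^{4/3})$ and Frobenius norm at most one for which $\norm{T_n(A)}\ge cW_n$. We prove that no real matrix with real spectrum and Frobenius norm at most one exceeds $CW_n$ (Theorem~\ref{thm:growth}). Our main result, Theorem~\ref{thm:main}, treats each function separately. It says that the worst error on this class, from degree $N$ onwards, is comparable to the largest alternating sum of the weighted Chebyshev coefficients $\alpha_n[f]W_n$ inside windows of length about $n^{2/3}$. This gives a necessary and sufficient condition for uniform convergence.

In particular, a uniform bound forces $f(\cos\theta)$ to lie in the Gevrey class of order $3/2$, even if all Jordan blocks have size one. This does not conflict with convergence for each fixed matrix. It does show that the constants listed in \cite[Table 1]{SS} as depending on the function and the block size cannot be chosen independently of the matrix, even after scaling. The critical decay rate $\tau_*$ of the coefficients cannot be lowered by using other polynomials either (Corollary~\ref{cor:threshold}). Table~\ref{tab:summary} compares Frobenius scaling with two other normalizations.

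The upper bounds rest on two facts about resolvents that we have not seen elsewhere. For real matrices with real spectrum, the exponent of the Carleman-type bound in terms of $|\im z|$ can be halved (Theorem~\ref{thm:real}). Moreover, a given entry of the resolvent of a scaled matrix can approach the improved bound, close to the real axis, only near one pair of conjugate points (Proposition~\ref{prop:local}).

\begin{table}[ht]\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
Quantity assumed to be at most $1$ & $\sup_A\norm{T_n(A)}$ & Remarks\\ \hline\hline
Spectral norm & $|T_n(i)|\sim\frac12(1+\sqrt2)^n$ & Classical\\ \hline
Departure from normality & $\exp\big(\frac52(n^2/2)^{2/5}+O(n^{2/5})\big)$ & Proposition~\ref{prop:henrici}\\ \hline
Frobenius norm & between $cW_n$ and $CW_n$ & Theorem~\ref{thm:growth}
\end{tabular}
\caption{Growth of Chebyshev polynomials on real matrices of arbitrary size with spectrum in $[-1,1]$.}
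\label{tab:summary}
\end{table}

\subsection*{The structure of the paper}

Section~\ref{sec:background} collects the classical tools. Section~\ref{sec:main} states the main results, constructs the extremal matrices, and proves the matching upper bounds. Section~\ref{sec:examples} applies the results to specific functions and discusses the other normalizations. Three auxiliary proofs are in the appendix.

\section{Background and notation}\label{sec:background}

The Chebyshev polynomials satisfy $T_n(\cos\theta)=\cos n\theta$. For a real $f\in C([-1,1])$ we write
\[
\alpha_n[f]=\frac2\pi\int_0^\pi f(\cos\theta)\cos n\theta\,d\theta,\qquad
\cS_N(f)=\frac{\alpha_0[f]}2+\sum_{n=1}^N\alpha_n[f]T_n .
\]
We use the standard definition of $f(A)$ \cite[Chapter 1]{Hi}. It applies to every continuous $f$ when $A$ has distinct eigenvalues in $[-1,1]$. If $f\in C^\infty([-1,1])$, it applies to every $A\in\rms$ with spectrum in $[-1,1]$, and $\cS_N(f)(A)\to f(A)$ \cite[Theorems 3.3 and 3.4]{SS}. In that case $f(A)$ is also continuous in $A$, since the divided differences of $f$ are continuous in their nodes.

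Throughout, $\norm{\cdot}$ is the spectral norm and $\norm{\cdot}_F$ is the Frobenius norm. The eigenvalues of $A$, with multiplicity, are $\lambda_1,\dots,\lambda_k$. Schur's inequality states that $\sum_j|\lambda_j|^2\le\norm{A}_F^2$, and Henrici's departure from normality is
\[
\nu(A)=\Big(\norm{A}_F^2-\sum_j|\lambda_j|^2\Big)^{1/2}.
\]
The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

The first of the following inequalities is Carleman's. Both can be found in \cite{Ba}, as inequality (1.1) and as the case $p=2$ of Theorem 4.1.

\begin{theorem}[Carleman, Gil', Bandtlow]
Let $A$ be a square matrix and let $D=\min_j|z-\lambda_j|>0$. Then
\begin{align}
\norm{(zI-A)^{-1}}\prod_j\Big|\Big(1-\frac{\lambda_j}z\Big)e^{\lambda_j/z}\Big|&\le\frac1{|z|}\exp\Big(\frac12+\frac{\norm{A}_F^2}{2|z|^2}\Big)\qquad(z\ne0),\label{eqn:carleman}\\
\norm{(zI-A)^{-1}}&\le\frac1D\exp\Big(\frac12+\frac{\nu(A)^2}{2D^2}\Big).\label{eqn:bandtlow}
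\end{align}
\end{theorem}

A scaled matrix has few eigenvalues away from the origin, so its resolvent grows only polynomially there.

\begin{lemma}\label{lem:far}
Let $A\in\rms$ with $\norm{A}_F\le1$, and let $0<\delta\le|z|\le2$ with $z\notin[-1,1]$. Then
\[
\norm{(zI-A)^{-1}}\le C_\delta\dist(z,[-1,1])^{-4/\delta^2},
\]
where $C_\delta$ depends only on $\delta$.
\end{lemma}

We also need a mean value inequality with two centers. The domain that plays the role of the disc is Neumann's oval, a classical quadrature domain \cite{Sa,Sh}. Integrals over planar sets are taken with respect to area.

\begin{lemma}\label{lem:oval}
Let $0<d<\rho$, let $a=\sqrt{2(\rho^2-d^2)}$, and define
\[
\Omega=\{re^{i\varphi}: r^2<2\rho^2+2d^2\cos2\varphi\},\qquad
h(w)=\frac2\pi\int_\Omega\log|w-\cdot\,|-2\rho^2\log|w^2-d^2| .
\]
Then $h\ge0$ everywhere and $h=0$ outside $\Omega$. If $a\le d$, then $h\le2a^2$ on the imaginary axis.
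\end{lemma}

We call $\pm d$ the nodes of the oval. Note that $\Omega$ meets the imaginary axis in the segment $(-ia,ia)$, and lies in the open disc of radius $\sqrt{2\rho^2+2d^2}$ about the origin. Both lemmas are proved in Appendix~\ref{apx}.

\section{Matrix Chebyshev expansion under Frobenius scaling}\label{sec:main}

\subsection{Definitions and main results}

Let $\cF$ be the set of all $A\in\bigcup_k\rms$ with $\norm{A}_F\le1$, and let $\cF_0$ consist of those with distinct eigenvalues. All these matrices have their spectrum in $[-1,1]$. Perturbing the diagonal of a real Schur form and rescaling shows that $\cF_0$ is dense in $\cF$ for each size. Hence $\sup\norm{P(A)}$ is the same over both classes for every polynomial $P$.

\begin{theorem}\label{thm:growth}
For every $n\ge1$,
\[
cW_n\le\sup_{A\in\cF}\norm{T_n(A)}\le CW_n .
\]
The lower bound is achieved by a matrix in $\cF_0$ of size at most $Cn^{4/3}$.
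\end{theorem}

To describe the error for a given function, we split the positive integers into the blocks
\[
I_j=\{n: j^3\le n<(j+1)^3\},\qquad j=1,2,\ldots
\]
A \emph{run} is a set $\{p,p+2,\dots,q\}$ contained in one block; a single integer is a run. The signs $\sigma_n=(-1)^{\lfloor n/2\rfloor}$ alternate along each run.

\begin{definition}
For a real $f\in C([-1,1])$ and $N\ge0$, let
\[
E_N(f)=\sup_{M\ge N}\ \sup_{A\in\cF_0}\norm{f(A)-\cS_M(f)(A)},\qquad
B_N(f)=\sup_J\Big|\sum_{n\in J}\sigma_n\alpha_n[f]W_n\Big| ,
\]
where $J$ ranges over all runs with $\min J>N$. Both quantities may be infinite.
\end{definition}

\begin{theorem}\label{thm:main}
For every real $f\in C([-1,1])$ and every $N\ge0$,
\[
cB_N(f)\le E_N(f)\le CB_N(f).
\]
In particular, $\cS_N(f)(A)\to f(A)$ uniformly on $\cF_0$ if and only if $B_N(f)\to0$. If $B_N(f)<\infty$, then $f\in C^\infty([-1,1])$, and the upper bound also holds with $\cF$ in place of $\cF_0$.
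\end{theorem}

The proofs are completed in Section~\ref{subsec:proofs}.

\subsection{A family of extremal matrices}

For an integer $L\ge10$, let $V=V_L$ be the strictly upper triangular matrix of size $L^2$ with entries
\[
V_{pq}=L^{-3/2}e^{-(q-p)/L},\qquad q>p .
\]
Up to signs, transposition and a scalar factor, this is the nilpotent part of a Szehr--Zarouf matrix \cite{MR,SZ}. Since $T_n$ grows in the imaginary direction, we rotate $V$ by a right angle while keeping its entries real:
\[
A_L=R\otimes V,\qquad R=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Summing along rows gives $\norm{V}_F^2\le L^{-1}/(e^{2/L}-1)\le1/2$. Thus $A_L$ is nilpotent and belongs to $\cF$.

Let $v_L$ and $u_L$ be the unit vectors proportional to the indicators of the first $L$ and the last $L$ coordinates, respectively. All the numbers $v_L^TV^mu_L$ are nonnegative.

\begin{lemma}\label{lem:powers}
If $L\le m\le3L$, then $v_L^TV^mu_L\ge c\,e^{-L}L^{m/2}/m!$.
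\end{lemma}
\begin{proof}
Counting increasing paths from $p$ to $q$ gives
\[
(V^m)_{pq}=L^{-3m/2}e^{-(q-p)/L}\binom{q-p-1}{m-1}.
\]
Each of the $L^2$ relevant entries has $L^2-2L<q-p<L^2$. Therefore
\[
v_L^TV^mu_L\ge L^{1-3m/2}e^{-L}\frac{(L^2-5L)^{m-1}}{(m-1)!}\ge\Big(1-\frac5L\Big)^{3L}\frac mL\cdot\frac{e^{-L}L^{m/2}}{m!},
\]
and $(1-5/L)^{3L}\ge2^{-30}$.
\end{proof}

Define $P_n$ by $T_n(ix)=i^nP_n(x)$. It has the parity of $n$, and its coefficients are the absolute values of those of $T_n$. Since $R^2=-I$,
\begin{equation}\label{eqn:tensor}
T_n(A_L)=R^n\otimes P_n(V).
\end{equation}
The next lemma shows that one matrix serves a whole block of degrees.

\begin{lemma}\label{lem:lower}
There is an absolute $j_0$ such that, for $j\ge j_0$ and $L=\lceil4^{-2/3}j^2\rceil$,
\[
v_L^TP_n(V_L)u_L\ge cW_n,\qquad n\in I_j .
\]
\end{lemma}
\begin{proof}
Put $\Lambda=(n/4)^{2/3}$ and $X=n^{1/2}L^{1/4}=2\Lambda^{3/4}L^{1/4}$. For $n\in I_j$ we have $L=\Lambda+O(\sqrt\Lambda)$, and hence $X=2\Lambda+O(\sqrt\Lambda)$. Consider the integers $m\equiv n\pmod2$ with $|m-X|\le\sqrt X$. When $j$ is large there are at least $c\sqrt X$ of them, and they lie in $[L,3L]$. By the explicit formula for $T_n$, the coefficient of $x^m$ in $P_n$ is
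\[
\frac n{m!}\prod_{l=1}^{m-1}(n-m+2l)\ge\frac{n^m}{m!}\Big(1-\frac{m^2}{n^2}\Big)^{(m-1)/2}\ge c\,\frac{n^m}{m!}.
\]
Here we paired $l$ with $m-l$ and used $m^3\le Cn^2$. Stirling's formula gives $X^m/m!\ge ce^X/\sqrt X$ for these $m$. All other powers contribute nonnegative terms, so Lemma~\ref{lem:powers} yields
\[
v_L^TP_n(V)u_L\ge ce^{-L}\sum_m\Big(\frac{X^m}{m!}\Big)^2\ge cX^{-1/2}e^{2X-L}.
\]
As a function of $L$, the exponent $2X-L=4\Lambda^{3/4}L^{1/4}-L$ is stationary at $L=\Lambda$. It therefore equals $3\Lambda+O((L-\Lambda)^2/\Lambda)=\tau_*n^{2/3}+O(1)$. Finally, $X^{-1/2}\ge cn^{-1/3}$.
\end{proof}

\begin{remark}
The matrix $\sqrt2\,iV_L$ also has real spectrum and Frobenius norm at most one. The same computation, with $\sqrt2\,n$ in place of $n$ in $\Lambda$ and $X$ and with $L=\lceil\Lambda\rceil$, gives
\[
\big\|T_n(\sqrt2\,iV_L)\big\|\ge cn^{-1/3}\exp\big(\tfrac32n^{2/3}\big)
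\]
for large $n$. Thus the constant $3/2$ in \eqref{eqn:gil} is optimal for complex matrices, and the upper bound in Theorem~\ref{thm:growth} has to use that the entries are real.
\end{remark}

\subsection{The resolvent of a real matrix}

Fix $A\in\rms$ and real unit vectors $u,v$. For $\varepsilon>0$ define
\[
g(z)=v^T(zI-A)^{-1}u,\qquad U(z)=\max\{\log|\varepsilon g(z)|,0\}.
\]
The function $U$ has compact support and is subharmonic in the upper half-plane $\mathbb H$. Because $A,u,v$ are real, $U(\bar z)=U(z)$. We first bound the integral of $U$. The averaging in the proof is the one behind Cartan's identity in value distribution theory; see \cite{Ne} for applications of that theory to resolvents.

\begin{lemma}\label{lem:area}
There is a finite positive measure $\mu$ with compact support such that, off the spectrum of $A$,
\begin{equation}\label{eqn:potential}
U(z)=\int\log|z-\lambda|\,d\mu(\lambda)-\sum_j\log|z-\lambda_j| .
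\end{equation}
Moreover,
\begin{equation}\label{eqn:area}
\frac4\pi\int_{\mathbb H}U=\frac2\pi\int_{\mathbb C}U\le\nu(A)^2+\varepsilon^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $A_\theta=A+\varepsilon e^{i\theta}uv^T$, and let $\mu$ be the average over $\theta\in[0,2\pi]$ of the eigenvalue counting measure of $A_\theta$. We have
\[
\det(zI-A_\theta)=\det(zI-A)\,\big(1-\varepsilon e^{i\theta}g(z)\big).
\]
The average of $\log|1-e^{i\theta}w|$ is $\max\{\log|w|,0\}$, which proves \eqref{eqn:potential}. Hence $\Delta U=2\pi(\mu-\sum_j\delta_{\lambda_j})$. Since $U$ has compact support, we may test this identity against $|z|^2$ and obtain
\[
\frac2\pi\int_{\mathbb C}U=\int|\lambda|^2d\mu(\lambda)-\sum_j\lambda_j^2 .
\]
By Schur's inequality, the integral on the right is at most the average of $\norm{A_\theta}_F^2$, which is $\norm{A}_F^2+\varepsilon^2$.
\end{proof}

For a real spectrum, \eqref{eqn:bandtlow} gives the exponent $\nu(A)^2/(2|\im z|^2)$. For real entries, half of the mass of $U$ lies in each half-plane, and the exponent improves accordingly.

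\begin{theorem}\label{thm:real}
Let $A\in\rms$ and $y=|\im z|>0$. Then
\[
\norm{(zI-A)^{-1}}\le\frac{\sqrt{2e}}y\exp\Big(\frac{\nu(A)^2}{4y^2}\Big).
\]
For every $L\ge10$, this bound is attained up to an absolute factor by $A=A_L$ at $z=i/(2\sqrt L)$, where both sides are of order $e^L/y$.
\end{theorem}
\begin{proof}
We may assume $z\in\mathbb H$. The mean value inequality on the disc of radius $y$ about $z$, together with \eqref{eqn:area}, gives
\begin{equation}\label{eqn:disc}
U(z)\le\frac{\nu(A)^2+\varepsilon^2}{4y^2}.
\end{equation}
Taking $\varepsilon=\sqrt2\,y$, we get $|g(z)|\le\sqrt{e/2}\,y^{-1}\exp(\nu(A)^2/(4y^2))$ for all real unit $u,v$. The same bound then holds for the norms of the entrywise real and imaginary parts of the resolvent, and we add the two.

The matrix $A_L$ is unitarily similar to $iV\oplus(-iV)$. For $y=1/(2\sqrt L)$, Lemma~\ref{lem:powers} therefore gives
\[
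\norm{(iyI-A_L)^{-1}}\ge\sum_{m\ge0}\frac{v_L^TV^mu_L}{y^{m+1}}\ge\frac{ce^{-L}}y\sum_{m=L}^{3L}\frac{(2L)^m}{m!}\ge\frac{ce^L}y .
\]
Since $\nu(A_L)^2/(4y^2)\le L$, this matches the upper bound.
\end{proof}

To obtain the factor $n^{-1/3}$ in $W_n$, and the windows in Theorem~\ref{thm:main}, we must show that \eqref{eqn:disc} cannot be nearly attained at many points at once. We do this by replacing the disc with other domains.

\begin{lemma}\label{lem:three}
Let $A\in\cF$, and let $z=x+iy$, $z_1=x_1+iy_1$ and $z_2=x_2+iy_2$ lie in $\mathbb H$.
\begin{enumerate}
\item[(a)] With $a=\min\{|x|/3,y\}$, we have $U(z)\le\dfrac{1+\varepsilon^2}{4y^2+2a^2}$.
\item[(b)] If $y_2\ge\frac52y_1$, then $y_1^2U(z_1)+\dfrac{y_2^2}{25}U(z_2)\le\dfrac{1+\varepsilon^2}4$.
\item[(c)] If $\eta=(y_1+y_2)/2$ and $d=|z_1-z_2|/2$ satisfy $0<d<\eta/2$, then $U(z_1)+U(z_2)\le\dfrac{1+\varepsilon^2}{2(\eta^2-2d^2)}$.
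\end{enumerate}
\end{lemma}
\begin{proof}
For (b), the open discs of radii $y_1$ and $y_2/5$ about $z_1$ and $z_2$ are disjoint subsets of $\mathbb H$. Apply the mean value inequality on each, and then \eqref{eqn:area}.

For the other parts, move $\Omega$ and $h$ of Lemma~\ref{lem:oval} by a rigid motion so that the nodes become two non-real points $\zeta_1,\zeta_2$. By \eqref{eqn:potential} and Fubini's theorem,
\begin{equation}\label{eqn:two}
\frac2\pi\int_\Omega U-2\rho^2\big(U(\zeta_1)+U(\zeta_2)\big)=\int h\,d\mu-\sum_jh(\lambda_j)\ge-\sum_jh(\lambda_j).
\end{equation}

For (c), take the nodes $z_1,z_2$ and $2\rho^2=\eta^2-2d^2>2d^2$. Then $\Omega\subset\mathbb H$, so every $h(\lambda_j)$ vanishes and $\frac2\pi\int_\Omega U\le(1+\varepsilon^2)/2$. The claim follows from \eqref{eqn:two}.

Part (a) follows from \eqref{eqn:disc} when $x=0$. Otherwise take the nodes $z,\bar z$, so that $d=y$, and let $\rho^2=y^2+a^2/2$. The oval meets the real axis in $(x-a,x+a)$. On this interval $h(\lambda)\le2a^2\le\lambda^2$, because $|x|\ge3a$. Hence \eqref{eqn:two} and \eqref{eqn:area} give
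\[
4\rho^2U(z)\le\nu(A)^2+\varepsilon^2+\sum_j\lambda_j^2\le1+\varepsilon^2. \qedhere
\]
\end{proof}

\begin{proposition}\label{prop:local}
For every $A\in\cF$ and all real unit vectors $u,v$ there is a number $r_0\ge0$ such that
\[
|g(x+iy)|\le\frac Cy\,e^{1/(4y^2)}\Big(e^{-c/y^2}+e^{-cx^2/y^4-c(1/y-r_0)^2}\Big),\qquad x\in\mathbb R,\quad 0<y\le\tfrac1{10}.
\]
\end{proposition}
\begin{proof}
For $z=x+iy\in\mathbb H$ put
\[
K(z)=\frac1{4y^2}+\frac14-\log\big(y|g(z)|\big).
\]
Call $z$ a \emph{peak} if $y\le1/10$ and $K(z)\le10^{-4}/y^2$. At points that are not peaks, the first term of the claimed bound suffices. If there are no peaks, we take $r_0=0$ and are done.

Lemma~\ref{lem:three}(a) with $\varepsilon=y$ gives
\[
K(z)\ge\frac1{4y^2}-\frac1{4y^2+2a^2}\ge\frac{a^2}{12y^4}.
\]
At a peak this forces $a<y$, so $a=|x|/3$, and we obtain
\begin{equation}\label{eqn:horizontal}
\frac{x^2}{y^4}\le108K(z),\qquad |x|\le\frac y9 .
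\end{equation}

Next let $z_1,z_2$ be distinct peaks with $y_1\le y_2$, and write $K_l=K(z_l)$. We take $\varepsilon=y_2$, so that
\[
U(z_l)\ge\log\big(y_l|g(z_l)|\big)\ge\frac1{4y_l^2}-K_l,\qquad l=1,2 .
\]
If $y_2\ge\frac52y_1$, then Lemma~\ref{lem:three}(b) would give $\frac{26}{25}(\frac14-10^{-4})\le\frac{1.01}4$, which is false. Thus $y_2<\frac52y_1$. Put $\eta=(y_1+y_2)/2$, $p=(y_2-y_1)/2$ and $q=|x_1-x_2|/2$. Then $p\le3\eta/7$ and $q\le\eta/9$, so $d^2=p^2+q^2<\eta^2/5$. By Lemma~\ref{lem:three}(c),
\begin{align*}
K_1+K_2&\ge\frac1{4y_1^2}+\frac1{4y_2^2}-\frac{1+y_2^2}{2(\eta^2-2p^2-2q^2)}\\
&\ge\frac{\eta^2+p^2}{2(\eta^2-p^2)^2}-\frac1{2(\eta^2-2p^2)}-C\frac{q^2}{\eta^4}-C\\
&=\frac{\eta^2-3p^2}{8(\eta^2-2p^2)}\Big(\frac1{y_1}-\frac1{y_2}\Big)^2-C\frac{q^2}{\eta^4}-C .
\end{align*}
The first fraction in the last line is at least $1/20$, and $q^2/\eta^4\le C(K_1+K_2)$ by \eqref{eqn:horizontal}. Therefore
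\begin{equation}\label{eqn:vertical}
\Big(\frac1{y_1}-\frac1{y_2}\Big)^2\le C(K_1+K_2+1).
\end{equation}

Choose a peak $z_0$ at which $K$ is within $1$ of its infimum over all peaks, and let $r_0=1/\im z_0$. By \eqref{eqn:horizontal} and \eqref{eqn:vertical}, every peak satisfies
\[
\frac{x^2}{y^4}+\Big(\frac1y-r_0\Big)^2\le C\big(K(z)+1\big).
\]
Thus the second term of the claimed bound covers the peaks.
\end{proof}

\subsection{Two-sided bounds for all matrix sizes}\label{subsec:proofs}

We now transfer Proposition~\ref{prop:local} from the resolvent to the Chebyshev polynomials.

\begin{lemma}\label{lem:variation}
Let $A\in\cF$, let $u,v$ be real unit vectors, and put $b_n=v^TT_n(A)u/W_n$. Then
\[
\sum_{j\ge1}\Big(\max_{n\in I_j}|b_n|+\sum_{n\in I_j}|b_n+b_{n+2}|\Big)\le C .
\]
\end{lemma}
\begin{proof}
Since $\norm A\le1$, any fixed number of blocks contributes at most a constant. We may therefore assume that $n$ is large. Put $r=r_n=(2n)^{1/3}$ and $s=1/r$, so that
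\begin{equation}\label{eqn:r}
e^{ns}=e^{r^2/2},\qquad W_n=2^{1/3}r^{-1}e^{3r^2/4},\qquad \log\frac{W_{n+2}}{W_n}=2s+O(1/n).
\end{equation}
Write $z=(w+w^{-1})/2$ with $|w|>1$, and let $\Gamma$ be the positively oriented ellipse $|w|=e^s$. We have $T_l(z)=(w^l+w^{-l})/2$. For $l\ge1$, the function $w^{-l}g(z)$ is analytic off $[-1,1]$ and is $O(z^{-2})$ at infinity, so its integral over $\Gamma$ vanishes. Cauchy's formula thus gives
\begin{equation}\label{eqn:cauchy}
v^TT_l(A)u=\frac1{4\pi i}\int_\Gamma w^lg(z)\,dz,\qquad l\ge1 .
\end{equation}
By conjugation symmetry it is enough to estimate integrals over the upper half of $\Gamma$. We parametrize it by
\[
w=ie^{s-it},\qquad z=x+iy=\cosh s\sin t+i\sinh s\cos t,\qquad |t|\le\pi/2,
\]
and note that $|z|\le2$ and $|dz/dt|\le2$.

For $|t|\le1$ we have $c/r\le y\le C/r$ and $|x|\ge|t|/2$, and also
\[
\frac1{4y^2}\le\frac{r^2}{4\cos^2t}\le\frac{r^2}4+Cr^2t^2,\qquad \Big|\frac1y-r\Big|\le C(1+rt^2).
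\]
The last inequality implies $(1/y-r_0)^2\ge\frac12(r-r_0)^2-C(1+r^2t^2)$. Proposition~\ref{prop:local} then yields
\[
|g(z)|\le Cre^{r^2/4}e^{C_1r^2t^2}\Big(e^{-c_1r^2}+e^{-c_1r^4t^2-c_1(r-r_0)^2}\Big)
\]
with absolute $c_1,C_1>0$. Fix $t_0\in(0,1]$ with $C_1t_0^2\le c_1/2$. For $|t|\le t_0$ and $r^2\ge2C_1/c_1$, the factor $e^{C_1r^2t^2}$ can be absorbed into both terms, giving
\begin{equation}\label{eqn:ellipse}
|g(z)|\le Cre^{r^2/4}\Big(e^{-c_2r^2}+e^{-c_2r^4t^2-c_2(r-r_0)^2}\Big),\qquad c_2=\min\{c_1/2,1/8\}.
\end{equation}
On $\Gamma$ we have $2\cosh s=|z-1|+|z+1|\le2+2\dist(z,[-1,1])$, and hence
\begin{equation}\label{eqn:dist}
\dist(z,[-1,1])\ge s^2/2 .
\end{equation}
For $|t|\ge t_0$ we have $|z|\ge\sin t_0$, so Lemma~\ref{lem:far} bounds $|g(z)|$ by $Cr^C$. Thus \eqref{eqn:ellipse} holds for all $|t|\le\pi/2$.

Integrating \eqref{eqn:ellipse} and using \eqref{eqn:r}, we find that
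\[
\frac{e^{ns}}{W_n}\int_{-\pi/2}^{\pi/2}|g|\,dt\le C\gamma_n,\qquad
\frac{e^{ns}}{W_n}\int_{-\pi/2}^{\pi/2}|t||g|\,dt\le\frac{C\gamma_n}{r^2},
\]
where $\gamma_n=e^{-c_2r_n^2/2}+e^{-c_2(r_n-r_0)^2}$. The first estimate gives $|b_n|\le C\gamma_n$. To bound $b_n+b_{n+2}$, we use \eqref{eqn:cauchy} for $l=n$ and $l=n+2$ on the same ellipse. By \eqref{eqn:r}, the integrand acquires the factor
\[
1+w^2\frac{W_n}{W_{n+2}}=1-e^{-2it+O(1/n)}=O(|t|+1/n).
\]
Consequently $|b_n+b_{n+2}|\le Cr_n^{-2}\gamma_n$.

The block $I_j$ has at most $7j^2$ elements, and $2^{1/3}j\le r_n<2^{1/3}(j+1)$ on it. The sum in the lemma is therefore at most $C+C\sum_j\max_{n\in I_j}\gamma_n$, which is bounded independently of $r_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
The norm of the real matrix $T_n(A)$ is attained on real vectors, so the upper bound follows from Lemma~\ref{lem:variation}. For $n\ge j_0^3$, the lower bound follows from \eqref{eqn:tensor} and Lemma~\ref{lem:lower}. The matrix $A_L$ has size $2L^2\le Cn^{4/3}$ and can be approximated from $\cF_0$. For the remaining $n$, use the $1\times1$ matrix $(1)$.
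\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\alpha_n=\alpha_n[f]$. Summation by parts along a run $J$ gives
\begin{equation}\label{eqn:abel}
\Big|\sum_{n\in J}x_ny_n\Big|\le\max_{J'}\Big|\sum_{n\in J'}x_n\Big|\cdot\Big(\max_{n\in J}|y_n|+\sum_{n,\,n+2\in J}|y_{n+2}-y_n|\Big),
\end{equation}
where $J'$ ranges over the runs contained in $J$. Note also that $|\sigma_{n+2}b_{n+2}-\sigma_nb_n|=|b_n+b_{n+2}|$.

For the upper bound, assume $B_N(f)<\infty$. Then $|\alpha_n|\le B_N(f)/W_n$ for $n>N$. Since $|T_n^{(m)}|\le n^{2m}$ on $[-1,1]$, the expansion converges uniformly together with all its derivatives, and $f\in C^\infty([-1,1])$. Let $A\in\cF$, let $u,v$ be real unit vectors, and let $N\le M<M'$. The integers in $(M,M']$ form at most two runs in each block. We apply \eqref{eqn:abel} to each run, with $x_n=\sigma_n\alpha_nW_n$ and $y_n=\sigma_nb_n$. By Lemma~\ref{lem:variation},
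\[
\big|v^T\big(\cS_{M'}(f)(A)-\cS_M(f)(A)\big)u\big|=\Big|\sum_{M<n\le M'}\alpha_nW_nb_n\Big|\le CB_N(f).
\]
Now let $M'\to\infty$ and take the supremum over $u,v$.

For the lower bound, assume $E_N(f)<\infty$. If $N<p\le q$, the polynomial $\cS_q(f)-\cS_{p-1}(f)$ has norm at most $2E_N(f)$ on $\cF_0$, and hence on $\cF$. So do its even and odd parts, because $\cF=-\cF$. Thus every run $J'$ with $\min J'>N$ satisfies
\begin{equation}\label{eqn:runs}
\Big\|\sum_{n\in J'}\alpha_nT_n(A)\Big\|\le2E_N(f),\qquad A\in\cF .
\end{equation}
Fix a run $J\subset I_j$ with $\min J>N$. We must show that $|\sum_{n\in J}\sigma_n\alpha_nW_n|\le CE_N(f)$. If $j<j_0$, this follows from $|\alpha_n|\le2E_N(f)$, which is \eqref{eqn:runs} for $A=(1)$.

If $j\ge j_0$, take $A=A_L$ with $L$ as in Lemma~\ref{lem:lower}. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$ and let $u=e_1\otimes u_L$. Let $v=e_1\otimes v_L$ if $J$ consists of even numbers, and $v=e_2\otimes v_L$ otherwise. By \eqref{eqn:tensor},
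\[
\sigma_nb_n=v_L^TP_n(V)u_L/W_n\ge c,\qquad n\in J .
\]
Together with Lemma~\ref{lem:variation}, this shows that the maximum and the variation of $y_n=1/(\sigma_nb_n)$ along $J$ are at most $C$. By \eqref{eqn:runs}, the sums of $x_n=\alpha_nW_nb_n$ over the runs $J'\subset J$ have modulus at most $2E_N(f)$. Since $x_ny_n=\sigma_n\alpha_nW_n$, inequality \eqref{eqn:abel} completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The smoothness threshold}

Recall that $f(\cos\theta)$ belongs to the Gevrey class of order $3/2$ exactly when $\alpha_n[f]=O(e^{-\tau n^{2/3}})$ for some $\tau>0$. The critical value of $\tau$ is $\tau_*$.

\begin{corollary}\label{cor:threshold}
Let $f\in C([-1,1])$ be real.
\begin{enumerate}
\item If $E_N(f)<\infty$ for some $N$, then $\alpha_n[f]=O(n^{1/3}e^{-\tau_*n^{2/3}})$.
\item If $\alpha_n[f]=O(e^{-\tau n^{2/3}})$ with $\tau>\tau_*$, then $E_N(f)=O(e^{-(\tau-\tau_*)N^{2/3}})$.
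\item The $C^\infty$ function $f_*=\sum_{n\ge1}\sigma_ne^{-\tau_*n^{2/3}}T_n$ satisfies $\sup_{A\in\cF_0}\norm{f_*(A)-P(A)}=\infty$ for every polynomial $P$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first two parts follow from Theorem~\ref{thm:main} and the bounds
\[
\sup_{n>N}|\alpha_n[f]|W_n\le B_N(f)\le\sum_{n>N}|\alpha_n[f]|W_n .
\]
For the third part, take $L$ as in Lemma~\ref{lem:lower}, $u=e_1\otimes u_L$ and $v=e_1\otimes v_L$. By \eqref{eqn:tensor},
\[
v^Tf_*(A_L)u=\sum_{n\ge2\text{ even}}e^{-\tau_*n^{2/3}}v_L^TP_n(V)u_L\ge c\sum_{n\in I_j\text{ even}}n^{-1/3}\ge cj .
\]
Thus $f_*$ is unbounded on $\cF$, and by continuity also on $\cF_0$. Every polynomial is bounded on $\cF$.
\end{proof}

Among the test functions of \cite[Section 4]{SS}, the first part shows that $\operatorname{sign}(x)x^2$, $\sqrt{|x|}$ and $|x|^{3.5}$ have $E_N(f)=\infty$ for all $N$. The second part applies to $1/(x^2+0.25)$, although its poles lie inside the unit disc.

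\subsection{Lifting flat functions}

For $\beta>0$ let $f_\beta(x)=e^{-\beta/x^2}$, with $f_\beta(0)=0$. These functions are infinitely differentiable, so for each fixed $A\in\cF$ the error decays faster than any power of $N$ \cite[Theorem 3.7]{SS}. Uniform convergence depends on $\beta$: it fails for $e^{-1/x^2}$ and holds for its square.

\begin{corollary}\label{cor:flat}
If $0<\beta<2$, then $E_N(f_\beta)=\infty$ for all $N$. If $\beta\ge2$, then $\cS_N(f_\beta)(A)\to f_\beta(A)$ uniformly on $\cF$.
\end{corollary}
\begin{proof}
The odd coefficients vanish. We show in Appendix~\ref{apx:flat} that, for even $n\to\infty$,
\begin{equation}\label{eqn:flat}
\sigma_n\alpha_n[f_\beta]=\kappa_\beta\,n^{-2/3}e^{-\tau_\beta n^{2/3}}\Big(\cos\big(\sqrt3\,\tau_\beta n^{2/3}+\tfrac\pi3\big)+o(1)\Big),\qquad\tau_\beta=\tfrac34(2\beta)^{1/3},
\end{equation}
with $\kappa_\beta>0$. Observe that $\tau_2=\tau_*$. The phase tends to infinity in steps that tend to zero, so the cosine exceeds $1/2$ for infinitely many even $n$. For $\beta<2$ the sequence $\alpha_n[f_\beta]W_n$ is therefore unbounded, and $B_N(f_\beta)=\infty$. For $\beta\ge2$ this sequence is $O(1/n)$. Since $I_j$ has $O(j^2)$ elements, $B_N(f_\beta)=O(N^{-1/3})$. Both claims now follow from Theorem~\ref{thm:main}.
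\end{proof}

At $\beta=2$ the series $\sum_n|\alpha_n[f_\beta]|W_n$ diverges. This case cannot be settled by estimating the terms of the expansion one at a time, even with the optimal bound of Theorem~\ref{thm:growth}.

\subsection{Other normalizations}

If only the spectral norm is bounded by one, von Neumann's inequality gives $\norm{T_n(A)}\le\max_{|z|\le1}|T_n(z)|=|T_n(i)|$, and large nilpotent Jordan blocks approach this value. A bound on the departure from normality leads to intermediate growth. This class contains $\cF$ and all symmetric matrices with spectrum in $[-1,1]$, and it permits large Jordan blocks at the endpoints.

\begin{proposition}\label{prop:henrici}
Let $\mathcal H$ be the set of real matrices of all sizes with spectrum in $[-1,1]$ and $\nu(A)\le1$. Then
\[
\log\sup_{A\in\mathcal H}\norm{T_n(A)}=\tfrac52(n^2/2)^{2/5}+O(n^{2/5}).
\]
\end{proposition}
\begin{proof}
The upper bound is a direct consequence of \eqref{eqn:bandtlow}. For $s\le1$, Cauchy's formula on the ellipse $|w|=e^s$ and \eqref{eqn:dist} give $\norm{T_n(A)}\le Cs^{-2}\exp(ns+2s^{-4})$. Take $s=(8/n)^{1/5}$.

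For the lower bound, let $L=\lceil\frac12(n^2/2)^{2/5}\rceil$, $m=2L$ and $A=I+\sqrt2\,V_L\in\mathcal H$. The Taylor coefficients of $T_n$ at $1$ are nonnegative, and the $m$-th one is
\[
\frac{2^m}{(2m)!}\prod_{l=0}^{m-1}(n^2-l^2)=\frac{(2n^2)^m}{(2m)!}\,e^{O(m^3/n^2)} .
\]
We keep only this term in $v_L^TT_n(A)u_L$. Lemma~\ref{lem:powers} gives $v_L^T(\sqrt2\,V)^mu_L\ge c(m/e)^{m/2}/m!$, so by Stirling's formula
\[
\log\norm{T_n(A)}\ge m\Big(\frac52+\log\frac{n^2}{2m^{5/2}}\Big)-Cn^{2/5}.
\]
Since $m=(n^2/2)^{2/5}+O(1)$, the claim follows.
\end{proof}

\begin{appendices}

\section{Complementary proofs}\label{apx}

\subsection{Proof of Lemma \ref{lem:far}}
\begin{proof}
We bound the product in \eqref{eqn:carleman} from below. For $|\zeta|\le1/2$ we have $|(1-\zeta)e^\zeta|\ge e^{-|\zeta|^2}$. Since $\sum_j\lambda_j^2\le1$, the factors with $|\lambda_j|\le\delta/2$ have product at least $e^{-1/\delta^2}$. There are at most $4/\delta^2$ other factors. Each of them is at least $\frac12e^{-1/\delta}\dist(z,[-1,1])$, a number not exceeding one. The right-hand side of \eqref{eqn:carleman} is bounded in terms of $\delta$, and the lemma follows.
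\end{proof}

\subsection{Proof of Lemma \ref{lem:oval}}
\begin{proof}
We use the Schwarz function of the oval,
\[
\Phi(w)=w\,\frac{\rho^2+\sqrt{\rho^4-d^4+d^2w^2}}{w^2-d^2},
\]
with the principal square root. The radicand is a nonpositive real number only for $w=is$ with $s$ real and $s^2\ge(\rho^4-d^4)/d^2>a^2$. These points lie outside $\overline\Omega$. Hence $\Phi$ is meromorphic near $\overline\Omega$, with simple poles at $\pm d$, each of residue $\rho^2$.

The value $X=\Phi(w)$ solves
\[
(w^2-d^2)X^2-2\rho^2wX-d^2w^2=0 .
\]
The value $X=\bar w$ solves this equation exactly when $w=0$ or $w\in\partial\Omega$. On the connected curve $\partial\Omega$ the two roots are distinct, and $\Phi(w)=w$ at $w=\sqrt{2\rho^2+2d^2}$. It follows that $\Phi(w)=\bar w$ on all of $\partial\Omega$.

Since $\Omega$ is simply connected and the residues are real, the function
\[
H(w)=|w|^2-2\re\int^w\Phi
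\]
is single-valued on $\overline\Omega\setminus\{\pm d\}$. We have $\partial H/\partial w=\bar w-\Phi(w)$, so the gradient of $H$ vanishes on $\partial\Omega$. We choose the constant of integration so that $H=0$ there, and extend $H$ by zero outside $\Omega$. The extension is $C^1$ away from $\pm d$, and
\[
\Delta H=4\cdot\mathbf 1_\Omega-4\pi\rho^2(\delta_d+\delta_{-d}).
\]
A compactly supported function is the logarithmic potential of its Laplacian divided by $2\pi$. Thus $H=h$, and $h$ vanishes outside $\Omega$.

We have $h\to+\infty$ at $\pm d$, and the only critical point of $h$ in $\Omega$ is $0$. For $|s|\le a$,
\[
\frac{d}{ds}h(is)=-2s\,Q(s),\qquad Q(s)=\frac{\rho^2+\sqrt{\rho^4-d^4-d^2s^2}}{d^2+s^2}-1 .
\]
Since $Q(0)>0$, the origin is not a local minimum. The minimum of $h$ over $\overline\Omega$ is therefore attained on the boundary, and $h\ge0$. Finally, if $a\le d$, then $Q\le2\rho^2/d^2-1=1+a^2/d^2\le2$, and
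\[
h(is)=\int_{|s|}^a2tQ(t)\,dt\le2a^2,\qquad |s|\le a. \qedhere
\]
\end{proof}

\subsection{The Chebyshev coefficients of the flat functions}\label{apx:flat}
\begin{proof}[Proof of \eqref{eqn:flat}]
For even $n$, the substitution $\theta=\pi/2-t$ gives
\[
\sigma_n\alpha_n[f_\beta]=\frac4\pi\re\int_0^{\pi/2}\exp\Big(-\frac\beta{\sin^2t}+int\Big)dt .
\]
We replace the path by the segment of the ray $\arg t=\pi/6$ from $0$ to the line $\re t=\pi/2$, followed by the vertical segment down to $\pi/2$. This is allowed because the integrand is analytic in the triangle and tends to zero at its vertex $0$. On the vertical segment the integrand is real and $dt$ is imaginary, so only the ray contributes to the real part.

Write $\sin^{-2}t=t^{-2}+\chi(t)$, where $\chi$ is analytic for $|t|<\pi$ and $\chi(0)=1/3$. The segment of the ray has length $\pi/\sqrt3$, so $\chi$ is bounded on it. Put
\[
t_n=(2\beta/n)^{1/3}e^{i\pi/6},\qquad\omega=-int_n=(2\beta)^{1/3}n^{2/3}e^{-i\pi/3}.
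\]
With $t=t_n\xi$, the integral along the ray becomes
\[
t_n\int_0^{\pi/(\sqrt3|t_n|)}e^{-\omega\phi(\xi)}e^{-\beta\chi(t_n\xi)}\,d\xi,\qquad\phi(\xi)=\xi+\frac1{2\xi^2}.
\]
The function $\phi$ is strictly convex on $(0,\infty)$, with minimum $\phi(1)=3/2$ and $\phi''(1)=3$. The second factor is uniformly bounded and tends to $e^{-\beta/3}$ locally uniformly. Since $\re\omega=|\omega|/2\to\infty$, Laplace's method shows that this expression equals
\[
t_ne^{-\beta/3}\Big(\frac{2\pi}{3\omega}\Big)^{1/2}e^{-3\omega/2}\big(1+o(1)\big).
\]
Here $t_n\omega^{-1/2}$ is a positive constant times $n^{-2/3}e^{i\pi/3}$, and $3\omega/2=(1-i\sqrt3)\tau_\beta n^{2/3}$. Taking real parts gives \eqref{eqn:flat}.
\end{proof}

\end{appendices}

\end{document}
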